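# The Sample Complexity of Every Family of Spectral Functionals of a Quantum State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the task of estimating all the values $\operatorname{tr}f(\rho)$, $f\in\mathcal F$, from samples of a $d$-dimensional quantum state $\rho$, where $\mathcal F$ is an arbitrary finite or infinite family of functions. Up to universal constants in the number of samples and in the accuracy, its cost equals the cost of the hardest single member of $\mathcal F$ plus the cost of the same task for classical distributions. We also determine the cost of a single member. For every function, dimension and accuracy, the sample complexity of $\operatorname{tr}(\mathcal Of(\rho))$ for a worst-case observable $\mathcal O$ is given by an approximation problem in one variable, and a similar formula holds for $\operatorname{tr}f(\rho)$. All upper bounds are attained by a measurement that does not depend on the functions. Applications include tight bounds for the integer and fractional powers used in virtual cooling.

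## 1 Introduction

Many properties of an unknown quantum state $\rho$ have the form $\operatorname{tr}(\mathcal Of(\rho))$. For $\mathcal O=I$ they include the purity, the von Neumann and Tsallis entropies, and the distance to the maximally mixed state. For general $\mathcal O$ they are the inputs to virtual cooling [CCL+19] and virtual distillation [HMO+21]. Usually many such values are wanted at once.

Chen, Wang, Yu and Zhang [CWYZ25] showed that $\operatorname{tr}(\mathcal O\rho),\dots,\operatorname{tr}(\mathcal O\rho^k)$ together cost only $O(\log k)$ times as many samples as the last of them. This suggests a general question. For an arbitrary family $\mathcal F$, how many samples are needed to estimate all of
$$\operatorname{tr}f(\rho),\qquad f\in\mathcal F,$$
and when is this no more than the hardest member needs? We answer both parts.

### 1.1 Main results

Functions $f:[0,1]\to\mathbb R$ are bounded and Borel. Families are countable, to avoid questions of measurability. A family of continuous functions can always be replaced by a uniformly dense countable subfamily.

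Each of the following is the least positive number of samples that gives success probability $2/3$ on every admissible $d$-dimensional state.

- $\mathsf S(\mathcal F,\varepsilon)$ is the cost of estimating all $\operatorname{tr}f(\rho)$, $f\in\mathcal F$, simultaneously to additive error $\varepsilon$. We write $\mathsf S(f,\varepsilon)$ when $\mathcal F=\{f\}$.
- $\mathsf S_{\rm cl}(\mathcal F,\varepsilon)$ is the same cost when $\rho$ is diagonal in a known basis, that is, a classical distribution.
- $\mathsf S_{\rm obs}(f,\varepsilon)$ is the cost of estimating $\operatorname{tr}(\mathcal Of(\rho))$ to error $\varepsilon$, maximized over known observables with $\|\mathcal O\|\le1$.

The letters $c,C$ denote positive universal constants, independent in particular of $d$, $\varepsilon$ and the functions. We write $A\preceq B$ if $A(C\varepsilon)\le C\,B(\varepsilon)$ for all $\varepsilon>0$, and $A\asymp B$ if also $B\preceq A$. If halving $\varepsilon$ changes $B$ by a bounded factor, then $A\asymp B$ means $A=\Theta(B)$.

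**Theorem 1.1 (Simultaneous estimation).** *For every $d\ge3$ and every family $\mathcal F$,*
$$\mathsf S(\mathcal F,\varepsilon)\ \asymp\ \sup_{f\in\mathcal F}\mathsf S(f,\varepsilon)+\mathsf S_{\rm cl}(\mathcal F,\varepsilon).$$

Thus the whole price of simultaneous estimation is classical. The second term cannot be omitted (Section 6.1).

To describe the first term, define a weight and a resolution function on $[0,1]$ by
$$w(x)=x+\frac1d,\qquad \eta_n(x)^2=\min\Big\{\frac{dx}n+\frac{d^2}{n^2},\ \frac{1-x}n+\frac1{n^2}\Big\}.$$
For a polynomial $g$, let
$$\|g\|_n=\sup\big\{|g(z)-g(x)|:\ x\in[0,1],\ z\in\mathbb C,\ |z-x|\le\eta_n(x)\big\}.$$
Let $\mathsf A(f,\varepsilon)$ be the least integer $n\ge1$ for which some real polynomial $g$, of any degree, satisfies
$$|f-g|\le\varepsilon w\ \text{ on }[0,1],\qquad \|g\|_n\le\varepsilon. \tag{1}$$

**Theorem 1.2 (Every single functional).** *For every $d\ge2$ and every $f$,*
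$$\mathsf S_{\rm obs}(f,\varepsilon)\asymp\mathsf A(f,\varepsilon).$$
*For $d\ge3$ we also have $\mathsf S(f,\varepsilon)\asymp\min_{\ell\in\mathbb R}\mathsf A(f-\ell x,\varepsilon)$.*

No smoothness of $f$ is assumed, no relation between $d$ and $\varepsilon$ is required, and no logarithm is lost. Theorem 5.7 gives a similar explicit formula for families. The measurement behind the upper bounds depends only on $\mathcal O$ and the number of samples, so the functions may be chosen after the experiment.

**Corollary 1.3 (Powers).** *For small $\varepsilon$, in the worst case over $d$ and $\|\mathcal O\|\le1$:*

1. *Estimating all of $\operatorname{tr}(\mathcal O\rho),\dots,\operatorname{tr}(\mathcal O\rho^k)$ takes $\Theta(k/\varepsilon^2)$ samples.*
2. *For fixed $1<\alpha<2$, estimating $\operatorname{tr}(\mathcal O\rho^\alpha)$ takes $\Theta_\alpha\big(\varepsilon^{-2/(\alpha-1)}/\log^4(1/\varepsilon)\big)$ samples.*

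### 1.2 Related work

Table 1 compares our results with earlier ones.

| Quantities | Prior work | This work |
|---|---|---|
| $\{\operatorname{tr}(\mathcal O\rho^j)\}_{j\le k}$ | $O(k\log k/\varepsilon^2)$ and $\Omega(k/\varepsilon^2)$ [CWYZ25] | $\Theta(k/\varepsilon^2)$ |
| $\operatorname{tr}(\mathcal O\rho^\alpha)$, $1<\alpha<2$ | $\widetilde\Theta(\varepsilon^{-2/(\alpha-1)})$ for $\mathcal O=I$ [CW25, Wan26a] | $\Theta(\varepsilon^{-2/(\alpha-1)}/\log^4(1/\varepsilon))$ |
| One functional | Tight for particular entropies [CGW26, Wan26a, Wan26b] | Tight for every $f$ |
| $\{\operatorname{tr}f(\rho)\}_{f\in\mathcal F}$ | Tight for the 1-Lipschitz family [BST26, Wan26a] | Tight for every $\mathcal F$ |

*Table 1: Sample complexity of spectral functionals, with $\|\mathcal O\|\le1$.*

**Estimation of a single functional.** Chen, Gao and Wang [CGW26] gave an optimal estimator of the von Neumann entropy. Rényi and Tsallis entropies are treated in [CW25, CW26, Wan26b]. The closest general result is Wang's master theorem [Wan26a], which turns suitable moment-matching distributions into lower bounds. It is a sufficient condition for hardness, and matching estimators were supplied problem by problem. Our lower bound shares its idea of hiding an eigenvalue in a Haar-random direction. For classical distributions, general dualities between estimators and lower bounds appear in [VV11, PW19].

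**Estimation of multiple functionals.** The commuting estimators of [CWYZ25] are our starting point, and we use their commutation argument. A time-efficient algorithm with the same sample bound appears in [SJW+25]. Estimating all 1-Lipschitz functionals amounts to spectrum estimation. After progress in [PSTW26, FOW26], this case was settled in [BST26, Wan26a].

**Borrowed tools.** We use the quantum Hoeffding decomposition of Guţă and Butucea [GB10], and identify its terms by Taylor expansion as in [BST26, CGW26]. Those papers estimate $\operatorname{tr}g(\rho)$ without bias. We instead estimate a determinant without bias and take its logarithmic derivative. The coefficients of this estimator are normalized shifted Schur functions [OO97]. Expected characteristic polynomials also underlie finite free convolution [MSS22], and contour integrals of estimated resolvents are used in covariance estimation [Mes08].

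### 1.3 Organization of this paper

Section 2 outlines the proofs and Section 3 constructs the estimators. Sections 4 and 5 prove the upper and lower bounds. Section 6 gives applications, and Section 7 lists open questions.

## 2 Technical Overview

### 2.1 The simultaneous estimators

All the functionals can be recovered from
$$m(z)=\operatorname{tr}\big(\mathcal O(z-\rho)^{-1}\big)=\partial_t\log\det(z+t\mathcal O-\rho)\big|_{t=0}.$$
The determinant and its first derivative in $t$ have commuting unbiased estimators, up to a negligible truncation. If $\rho$ has eigenvalues $x_i$, then with $N$ samples the *relative* variance of the determinant estimator is roughly
$$\frac1N\sum_i\frac{x_i(1-x_i)}{|z-x_i|^2}.$$
This is small for every state once $z$ stays outside the discs of radius $C\eta_N(x)$ around the points $x\in[0,1]$. The ratio of the two estimators therefore approximates $m$ there.

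Cauchy's formula then gives an estimator of $\operatorname{tr}(\mathcal Og(\rho))$. Its error consists of a first-order term and a remainder that is at most $\|g\|_n$ *for all $g$ at once*. For $\mathcal O=I$, the first-order term is a conditional expectation of a classical empirical process. This is why the price in Theorem 1.1 is classical.

### 2.2 Lower bounds

We extract the polynomial in (1) from an arbitrary estimator $T$. When one eigenvalue moves inside a randomly oriented block of equal eigenvalues, $\mathbf Ee^{iT/(2\varepsilon)}$ extends to a bounded holomorphic function on a disc of radius $c\eta_N$. Its logarithm approximates $f$ to error $O(\varepsilon)$. A hybrid argument over many eigenvalues improves the error to $O(\varepsilon w)$. We then glue the local approximants with Gaussian step functions.

For families, a Dirichlet prior shows that every classical estimator must pay for the empirical process above.

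## 3 Simultaneous Estimators

Throughout, $\|\mathcal O\|\le1$, the eigenvalues of $\rho$ are $x_1\ge\dots\ge x_d$, and $\eta=\eta_n$. We construct a measurement on $N$ samples that outputs an infinite sequence $\hat\mu_0,\hat\mu_1,\dots$. For a polynomial $g=\sum_jc_jz^j$, put
$$\operatorname{err}(g)=\sum_jc_j\hat\mu_j-\operatorname{tr}(\mathcal Og(\rho)).$$

**Theorem 3.1.** *There is a universal $C_0$ such that the following holds whenever $N\ge C_0n$. For every $\rho$ there are random variables $Z(g)$, linear in $g$, such that:*

1. *With probability at least $0.9$, every polynomial $g$ satisfies $|\operatorname{err}(g)-Z(g)|\le\|g\|_n$.*
2. *For every $g$, $\mathbf E|Z(g)|^2\le\|g\|_n^2$.*

In this section $C_0$ is taken sufficiently large. The other constants do not depend on it.

### 3.1 The resolution function

**Fact 3.2.** *For $x,y\in[0,1]$ and any polynomial $g$:*

- *(a) $\eta(x)\ge1/n$ and $\eta(y)^2\le\eta(x)(\eta(x)+|x-y|)$. In particular, $\eta$ is $\frac12$-Lipschitz.*
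- *(b) $\big|\int_x^ydt/\eta(t)\big|\le2|x-y|/\max\{\eta(x),\eta(y)\}$.*
- *(c) $\sum_ix_i(1-x_i)/\eta(x_i)^2\le2n$ for every probability vector in $\mathbb R^d$.*
- *(d) $|g'(x)|\le\|g\|_n/\eta(x)$ and $|g(y)-g(x)-g'(x)(y-x)|\le6\|g\|_n(y-x)^2/\eta(x)^2$.*

*Proof.* Each of the two affine functions defining $\eta^2$ is at least the square of its slope. Using the one that attains the minimum at $x$ gives (a). Concavity of $\eta^2$ gives $\eta(x+s(y-x))\ge\sqrt s\,\eta(y)$ for $s\in[0,1]$, and hence (b) by symmetry. The $i$-th term in (c) is at most $nw(x_i)$.

Cauchy's estimates give the first part of (d), and the second when $|y-x|\le\eta(x)/2$. Otherwise, (b) bounds the left side by $3\|g\|_n|y-x|/\eta(x)$, which suffices. ∎

### 3.2 The measurement

Call an operator *invariant* if it commutes with all permutations of its registers. For an invariant $K$ on $k\le N$ registers, let $\mathsf U(K)$ be the average of $K$ over all $k$-subsets of the $N$ registers. Let $\Pi_k$ project onto the antisymmetric subspace of $k$ registers. Set $\hat e_0=I$ and, for $1\le k\le N$,
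$$\hat e_k=\mathsf U(\Pi_k),\qquad \hat a_k=\mathsf U\big(\Pi_k(\mathcal O^{(1)}+\dots+\mathcal O^{(k)})\big),$$
where superscripts indicate registers.

**Proposition 3.3.** *The operators $\hat e_k,\hat a_k$ are Hermitian and commute pairwise.*

*Proof.* They are Hermitian because $\Pi_k$ commutes with $\sum_i\mathcal O^{(i)}$. Each $\hat e_k$ is a combination of permutations, so it commutes with every invariant operator.

The product $\hat a_j\hat a_k$ is invariant. It is a real combination of operators $U_\pi(\mathcal O^{w_1}\otimes\dots\otimes\mathcal O^{w_N})$, where $U_\pi$ permutes the registers and $\sum_iw_i=2$. By [CWYZ25, Proposition 2.1], each such operator is conjugate to its adjoint by a permutation. (A cycle with at most two marks is isomorphic to its reversal.) Averaging over conjugations shows that $\hat a_j\hat a_k$ is Hermitian, so its factors commute. ∎

Measure these operators jointly, with joint spectral projectors $\Lambda_\omega$. We identify each of them with its measured value. Define
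$$\hat D(z)=\sum_{k=0}^N(-1)^k\hat e_kz^{-k},\qquad 
\hat m(z)=\frac{\operatorname{tr}\mathcal O}{z}+\frac{\sum_{k=1}^N(-1)^{k-1}\hat a_kz^{-k-1}}{\hat D(z)}.$$
The output is given by the expansion $\hat m(z)=\sum_{j\ge0}\hat\mu_jz^{-j-1}$ at infinity. For $\mathcal O=I$, this amounts to weak Schur sampling followed by Newton's identities.

### 3.3 Bounding the variance

For operators on $j$ registers, use the semi-inner product $\operatorname{tr}(\rho^{\otimes j}X^\dagger Y)$, with seminorm $\|\cdot\|_\rho$. Let $K^\circ$ be obtained by applying the orthogonal projection $X\mapsto X-\operatorname{tr}(\rho X)I$ to every register of $K$. Copies of $K^\circ$ on different subsets are orthogonal. Hence, for invariant $K$ on $j\le N$ registers,
$$\|\mathsf U(K^\circ)\|_\rho^2=\binom Nj^{-1}\|K^\circ\|_\rho^2\le j!\,(e/N)^j\|K\|_\rho^2. \tag{2}$$
Suppose that invariant operators satisfy $\sum_{k\le N}\operatorname{tr}(B_k(\rho+X)^{\otimes k})=\sum_j\operatorname{tr}(K_jX^{\otimes j})$ for all matrices $X$. Splitting every register into its mean and its centered part gives the Hoeffding decomposition
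$$\sum_k\mathsf U(B_k)=\sum_j\mathsf U(K_j^\circ). \tag{3}$$

For $z\in\mathbb C$, let $z_*$ be the nearest point of $[0,1]$ and let $\delta=\delta(z)=|z-z_*|$. Put $V_s=\{z:\delta(z)\ge s\,\eta(z_*)\}$. Write $G=(z-\rho)^{-1}$, $D(z)=\det(I-\rho/z)$, and
$$\theta(z)=\frac1N\Big(\sum_i\frac{x_i(1-x_i)}{|z-x_i|^2}+\frac1{(1+|z|)^2}\Big).$$
For $z\in V_{1/16}$, Fact 3.2(a) gives $|z-x|\ge\eta(x)/17$ for all $x\in[0,1]$. Thus $\theta(z)\le Cn/N$ by Fact 3.2(c).

Let $Y_t=(z+t\mathcal O)^{-1}$, $D_t=\det(I-Y_t\rho)$ and $\hat D_t=\sum_{k\le N}(-1)^k\mathsf U(\Pi_kY_t^{\otimes k})$. Define
$$\xi=\hat D/D-1,\qquad \zeta=\partial_t(\hat D_t/D_t)\big|_{t=0},\qquad \zeta_1=\mathsf U\big((G\mathcal OG)^\circ\big).$$
At $t=0$, $\partial_t\hat D_t$ is the numerator in the definition of $\hat m$, and $\partial_t\log D_t=m(z)-\operatorname{tr}\mathcal O/z$. So $\xi$ and $\zeta$ are functions of the measurement outcome, and
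$$\hat m-m=\zeta/(1+\xi). \tag{4}$$

**Lemma 3.4.** *For $z\in V_{1/16}$,*
$$\|\xi\|_\rho\le C\sqrt\theta,\qquad \|\zeta\|_\rho\le C\sqrt\theta/\delta,\qquad \|\zeta-\zeta_1\|_\rho\le C\theta/\delta.$$

*Proof.* The Taylor kernels of $X\mapsto\det(I-Y(\rho+X))$ are
$$K_j(Y)=(-1)^j\det(I-Y\rho)\,\Pi_j\big((I-Y\rho)^{-1}Y\big)^{\otimes j},$$
which are polynomials in $Y$. Put $\mathsf T(Y)=\sum_{j=0}^N\mathsf U(K_j(Y)^\circ)$. By (3), $\hat D_t$ is the part of $\mathsf T$ of degree at most $N$, evaluated at $Y_t$. With $G_t=(z+t\mathcal O-\rho)^{-1}$,
$$\mathsf T(Y_t)/D_t=1+\sum_{j=1}^N(-1)^j\,\mathsf U\big((\Pi_jG_t^{\otimes j})^\circ\big). \tag{5}$$
We bound the terms of (5) and their derivatives at $t=0$, and then the truncation error.

*Terms with $j\ge2$.* Let $\beta_i=x_i/|z-x_i|^2$ and $\beta'=\sum_{i\ge2}\beta_i\le2N\theta$. There are two cases.

- If $x_1\le2/3$ or $\operatorname{Re}z\le1/2$, then $\beta_1\le CN\theta$.
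- Otherwise $|z-x_i|\ge c(1+|z|)$ for $i\ge2$, so $\beta'\le C(1-x_1)/(1+|z|)^2$.

In both cases $\beta_1\beta'\le C(N\theta)^2$. Now $\|\Pi_jG^{\otimes j}\|_\rho^2$ is the elementary symmetric polynomial $e_j(\beta)$, and
$$j!\,e_j(\beta)\le\beta'^{\,j}+j\beta_1\beta'^{\,j-1}\le(CN\theta)^j\qquad(j\ge2).$$
By (2), the $j$-th term has seminorm at most $(C\theta)^{j/2}$. Differentiation multiplies its kernel on the left by $-\sum_{i\le j}(G\mathcal O)^{(i)}$, whose operator norm is at most $j/\delta$. Since $\theta$ is small, these terms contribute at most $C\theta$ to $\xi$ and $C\theta/\delta$ to $\zeta$.

*The term $j=1$.* This term is $-\mathsf U(G^\circ)$, and its derivative is $\zeta_1$. In the first case above, $\|G\|_\rho^2\le CN\theta$ and $\|G\mathcal OG\|_\rho\le\|G\|_\rho/\delta$.

In the second case, let $Q$ project onto the top eigenvector and write $G=Q/(z-x_1)+G'$. Then $\|G'\|\le C\sqrt{N\theta}$ and $\|Q^\circ\|_\rho^2=x_1(1-x_1)$. Also, $G\mathcal OG$ differs from $\operatorname{tr}(\mathcal OQ)Q/(z-x_1)^2$ by an operator of norm at most $C\|G'\|/\delta$. In both cases, (2) gives $\|\mathsf U(G^\circ)\|_\rho\le C\sqrt\theta$ and $\|\zeta_1\|_\rho\le C\sqrt\theta/\delta$.

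*Truncation.* If $d\le N$, nothing is truncated. If $d>N$, then $\eta(0)\ge n^{-1/2}$, so $|z|\ge1/(17\sqrt n)$.

Any product of singular values of $I-Y\rho$ with distinct indices is at most $e^{\|Y\rho\|_1}\le e^{\|Y\|}$. Hence $\|K_j(Y)\|\le e^{\|Y\|}\|Y\|^j$. Since $K_j=K_j\Pi_j$ and $\|\Pi_j\|_\rho^2\le1/j!$, equation (2) gives
$$\|\mathsf T(Y)\|_\rho\le2e^{\sqrt N}\qquad\text{whenever }\|Y\|\le\sqrt N/4.$$
For complex $|t|\le|z|/2$ we have $\|Y_t\|\le2/|z|$. By Cauchy's estimate, the degree-$k$ part of $\mathsf T(Y_t)$ has seminorm at most $2e^{\sqrt N}q^k$, where $q=8/(|z|\sqrt N)\le e^{-3}$. The parts with $k>N$ therefore sum to at most $Ce^{-2N}(1+|z|)^{-2}$. The derivative of this sum at $t=0$ obeys the same bound multiplied by $2/|z|\le2/\delta$.

Finally,
$$|D|^{-1}=\prod_i\Big|1+\frac{x_i}{z-x_i}\Big|\le e^{1/\delta}\le e^{16n}\le e^N,\qquad 
\big|\partial_t\log D_t\big|_{t=0}=\frac{|\operatorname{tr}(\mathcal O\rho G)|}{|z|}\le\frac{17\sqrt n}{\delta}.$$
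So truncation changes $\xi$ and $\delta\zeta$ by at most $C\sqrt Ne^{-N}(1+|z|)^{-2}\le C\theta$. ∎

The next lemma sums these errors without a logarithmic loss. Here $dA$ is area measure.

**Lemma 3.5.** $\displaystyle\int_{V_{1/16}}\frac{\theta(z)}{\delta(z)\eta(z_*)}\,dA\le\frac{Cn}N$.

*Proof.* We show that for every $x\in[0,1]$,
$$\int_{V_{1/16}}\frac{dA}{|z-x|^2\,\delta(z)\,\eta(z_*)}\le\frac C{\eta(x)^2}. \tag{6}$$
The lemma then follows from Fact 3.2(c). For the last term of $\theta$, use $x=1/2$ and $\eta(1/2)^2\ge1/(2n)$.

Let $\lambda(u)=\eta(u)+|u-x|$, so that $\eta(u)\lambda(u)\ge\eta(x)^2$. On the half-plane where $z_*=u\in\{0,1\}$, polar coordinates bound the integral by
$$\frac\pi{\eta(u)}\int_{\eta(u)/16}^\infty\frac{ds}{s^2+(x-u)^2}\le\frac C{\eta(u)\lambda(u)}\le\frac C{\eta(x)^2}.$$
For $z=u+iy\in V_{1/16}$ with $0<u<1$, we have $|z-x|^2\ge c\lambda(u)^{7/4}|y|^{1/4}$. Integrating over $y$ leaves at most
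$$C\int_0^1\lambda(u)^{-7/4}\eta(u)^{-1/4}\frac{du}{\eta(u)}\le C\eta(x)^{-1/2}\int_0^1\lambda(u)^{-3/2}\frac{du}{\eta(u)}.$$
Substitute $\tau=\int_x^udt/\eta(t)$. Fact 3.2(a) and (b) give $\lambda(u)\ge\eta(x)\max\{1,|\tau|/2\}$, which proves (6). ∎

### 3.4 Proof of Theorem 3.1

The operator $\zeta_1$ need not commute with the measurement, so we project it. For an operator $X$ and an outcome $\omega$ of positive probability, let
$$(PX)(\omega)=\operatorname{tr}(\rho^{\otimes N}\Lambda_\omega X)\big/\operatorname{tr}(\rho^{\otimes N}\Lambda_\omega).$$
This is the orthogonal projection onto functions of the outcome. Thus $\mathbf E|PX|^2\le\|X\|_\rho^2$ and $P\zeta=\zeta$. Integrating counterclockwise around $[0,1]$, define
$$X_g=\frac1{2\pi i}\oint g(z)\,G\mathcal OG\,dz,\qquad Z(g)=P\,\mathsf U(X_g^\circ). \tag{7}$$

*Part 1.* For $z\in V_{1/4}$, the disc of radius $\delta(z)/2$ around $z$ lies in $V_{1/16}$. Its points $z'$ satisfy $\delta(z')\eta(z'_*)\le C\delta(z)^2$. The mean value inequality for the holomorphic function $\xi$, together with Lemmas 3.4 and 3.5, gives
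$$\mathbf E\sup_{V_{1/4}}|\xi|^2\le C\,\mathbf E\int_{V_{1/16}}\frac{|\xi|^2}{\delta\,\eta(z_*)}\,dA\le\frac{Cn}N.$$
So with probability at least $0.95$ we have $|\xi|\le1/2$ throughout $V_{1/4}$. On this event, $\Delta=\hat m-m-P\zeta_1$ is holomorphic on $V_{1/4}$ and is $O(|z|^{-2})$ at infinity. By (4),
$$|\Delta|\le\Delta^+:=|P(\zeta-\zeta_1)|+2|\zeta\xi|.$$
Lemma 3.4 and the Cauchy–Schwarz inequality give $\mathbf E\Delta^+\le C\theta/\delta$.

We turn the contour integral into an area integral, in the manner of [HS89]. Let $\chi$ equal $1$ on $[0,1/4]$, equal $0$ on $[1/2,\infty)$, and be linear in between. Put
$$\tilde g(z)=g(z_*)+\chi\big(\delta(z)/\eta(z_*)\big)\,(g(z)-g(z_*)).$$
This bounded Lipschitz function equals $g$ on $\partial V_{1/4}$. Cauchy's estimates give $|\bar\partial\tilde g|\le C\|g\|_n/\eta(z_*)$ almost everywhere. By Green's formula,
$$|\operatorname{err}(g)-Z(g)|=\frac1{2\pi}\Big|\oint_{\partial V_{1/4}}g\,\Delta\,dz\Big|\le C\|g\|_n\int_{V_{1/4}}\frac{\Delta^+}{\eta(z_*)}\,dA.$$
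The last integral does not depend on $g$, and its mean is at most $Cn/N$ by Lemma 3.5. Markov's inequality proves Part 1.

*Part 2.* In an eigenbasis of $\rho$,
$$(X_g)_{ij}=\mathcal O_{ij}\,\frac{g(x_i)-g(x_j)}{x_i-x_j},$$
with the derivative used when $x_i=x_j$. By Fact 3.2(b) and (d), column $j$ has norm at most $2\|g\|_n/\eta(x_j)$. By Fact 3.2(c), the columns with $x_j\le2/3$ contribute at most $Cn\|g\|_n^2$ to $\|X_g\|_\rho^2$.

Suppose $x_1>2/3$. The off-diagonal difference quotients in column 1 are at most $3\|g\|_n\int_0^1dt/\eta\le C\sqrt n\|g\|_n$. The diagonal entry of that column, after centering, has squared seminorm at most $x_1(1-x_1)|g'(x_1)|^2\le2n\|g\|_n^2$.

In all cases $\mathbf E|Z(g)|^2\le\|X_g^\circ\|_\rho^2/N\le C(n/N)\|g\|_n^2$. ∎

## 4 Sample Complexity Upper Bounds

### 4.1 A single functional

**Theorem 4.1.** $\mathsf S_{\rm obs}(f,\varepsilon)\preceq\mathsf A(f,\varepsilon)$ *and* $\mathsf S(f,\varepsilon)\preceq\min_\ell\mathsf A(f-\ell x,\varepsilon)$.

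*Proof.* If $g$ satisfies (1), then $\|f(\rho)-g(\rho)\|_1\le\varepsilon\sum_iw(x_i)=2\varepsilon$. With $N=\lceil C_0n\rceil$, Theorem 3.1 and Chebyshev's inequality give $|\operatorname{err}(g)|\le4\varepsilon$ with probability at least $0.9-1/9>2/3$. The second claim follows because $\operatorname{tr}\rho=1$. ∎

### 4.2 Families of functionals

Let $\mathcal G$ be a family of real polynomials with $\|g\|_n\le B$ for all $g\in\mathcal G$. For a probability vector $x$, define
$$h_{g,i}=g'(x_i)-\sum_jx_jg'(x_j),\qquad |u|_x=\sup_{g\in\mathcal G}|\langle h_g,u\rangle|\quad(u\in\mathbb R^d).$$
With independent standard Gaussians $\gamma_i$, define the Gaussian width
$$W(\mathcal G)=\sup_x\ \mathbf E\,\big|(\gamma_i\sqrt{x_i})_i\big|_x.$$

**Lemma 4.2.** *Let $N\ge n$. Let $Y$ be a nonnegative random vector, independent of $\gamma$, with $\mathbf EY_i=Nx_i$ and $\operatorname{Var}Y_i\le Nx_i$. Then $u_i=\gamma_i(\sqrt{Y_i}-\sqrt{Nx_i})/N$ satisfies $\mathbf E|u|_x\le CB$.*

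*Proof.* The $u_i$ are centered and uncorrelated, and $\mathbf Eu_i^2\le\min\{1/n^2,2x_i/n\}$. Put $\eta_0=\eta(0)\ge\min\{d/n,n^{-1/2}\}$. Then $\sum_i\mathbf Eu_i^2\le2\eta_0^2$. We split $\langle h_g,u\rangle$ into three parts.

First consider $\sum u_ig'(x_i)$ over indices with $x_i\le\eta_0/2$. For $k\ge1$, the $k$-th Taylor coefficient of $g$ at zero is at most $B\eta_0^{-k}$ in absolute value. So the expected supremum of this part is at most
$$\sum_{k\ge1}kB\eta_0^{-k}(\eta_0/2)^{k-1}\sqrt2\,\eta_0\le CB.$$

There are at most $\min\{d,2/\eta_0\}\le2n\eta_0$ other indices, and each contributes at most $B/(n\eta(x_i))$. For $x_i\le1/2$, concavity gives $\eta(x_i)\ge\eta_0/\sqrt2$. At most one index has $x_i>1/2$, and for it we use $\eta\ge1/n$. The total is again at most $CB$.

The centering contributes at most $B\sum_j(x_j/\eta(x_j))\,\mathbf E|\sum_iu_i|$. The sum of $x_j/\eta(x_j)$ over $x_j\le1/2$ is at most $2\sqrt n$, by Fact 3.2(c) and Cauchy–Schwarz, while $\mathbf E|\sum_iu_i|\le\sqrt{2/n}$. If some $x_j>1/2$, use for that index the bound $\sum_i\mathbf Eu_i^2\le1/n^2+2(1-x_j)/n\le2\eta(x_j)^2$. ∎

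**Theorem 4.3.** *Let $\mathcal O=I$ and $N\ge C_0n$. With probability at least $2/3$,*
$$\sup_{g\in\mathcal G}|\operatorname{err}(g)|\le C\big(B+W(\mathcal G)/\sqrt N\big).$$

*Proof.* In (7) we now have $X_g=g'(\rho)$. Let $Y_i$ count the registers in the $i$-th eigenvector of $\rho$. These observables are invariant. They therefore commute with all $\hat e_k$, and with $\hat a_k=k\hat e_k$. Their joint distribution is multinomial with parameters $N$ and $x$. Consequently,
$$Z(g)=\mathbf E\big[\langle h_g,Y/N-x\rangle\,\big|\,\omega\big].$$
Jensen's inequality, Gaussian symmetrization [LT91] and Lemma 4.2 give
$$\mathbf E\sup_g|Z(g)|\le\mathbf E|Y/N-x|_x\le\sqrt{2\pi}\,\mathbf E\big|(\gamma_i\sqrt{Y_i}/N)_i\big|_x\le C\big(W(\mathcal G)/\sqrt N+B\big).$$
Markov's inequality and Part 1 of Theorem 3.1 finish the proof. ∎

## 5 Sample Complexity Lower Bounds

We first treat the observable $I-|0\rangle\langle0|$. We then reduce trace functionals to this case, and finally treat families.

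### 5.1 Estimation of $\operatorname{tr}(\mathcal Of(\rho))$

**Theorem 5.1.** *Suppose that $N$ samples of $(1-\operatorname{tr}\sigma)\oplus\sigma$ suffice to estimate $\operatorname{tr}f(\sigma)$ to error $\varepsilon$ with probability $2/3$, for every positive semidefinite $\sigma$ of dimension $d-1$ and trace at most $1$. Then $\mathsf A(f,C\varepsilon)\le CN$. In particular, $\mathsf A(f,\varepsilon)\preceq\mathsf S_{\rm obs}(f,\varepsilon)$.*

Let $T$ be the estimator. For $y\in[0,1]^{d-1}$ with $|y|:=\sum_iy_i\le1$, let
$$\Sigma(y)=\mathbf E_U\big((1-|y|)\oplus U\operatorname{diag}(y)U^\dagger\big)^{\otimes N},\qquad F(y)=\sum_if(y_i),$$
where $U$ is Haar-random. Let $\phi(y)$ be the mean of $e^{iT/(2\varepsilon)}$ on $\Sigma(y)$. It equals $\operatorname{tr}(H\Sigma(y))$ for a fixed operator $H$ with $\|H\|\le1$. The accuracy of $T$ gives
$$\operatorname{Re}\big(\phi\,e^{-iF/(2\varepsilon)}\big)\ge\tfrac23\cos\tfrac12-\tfrac13>\tfrac14.$$
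Thus $b=2\varepsilon\arg(\phi e^{-iF/(2\varepsilon)})$ is a symmetric function of $y$ with $|b|\le\pi\varepsilon$.

Write $\mathbb D(a,r)$ for an open disc. Call a holomorphic function *real* if it is real on the real axis.

**Lemma 5.2 (Moving one eigenvalue).** *Suppose the first $M$ coordinates of $y$ equal $a>0$, and $s=1-|y|>0$. Let $R^2=\min\{Ma,s\}/(2N)$, and let $y(x)$ be $y$ with its first coordinate replaced by $x$. Then, wherever it is defined in $\mathbb D(a,R/32)$, the function $f(x)+b(y(x))$ agrees with a real holomorphic function that stays within $2\varepsilon$ of a constant on that disc.*

*Proof.* Put $\rho_0=s\oplus\operatorname{diag}(y)$ and
$$\rho_{z,v}=\rho_0+(z-a)\big(|v\rangle\langle v|-|0\rangle\langle0|\big),$$
where $v$ is a uniform unit vector in the span of the $M$ coordinates. The polynomial $z\mapsto\Sigma(y(z))$ is an average of unitary conjugates of $\mathbf E_v\rho_{z,v}^{\otimes N}$.

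For an operator $X$ supported on the support of a state $\tau$, Cauchy–Schwarz gives $\|X\|_1^2\le\operatorname{tr}(X^\dagger\tau^{-1}X)$. Take $\tau=\rho_0^{\otimes N}$ and use $\mathbf E|\langle v|v'\rangle|^{2k}\le k!/M^k$. For $|z-a|\le R$,
$$\|\Sigma(y(z))\|_1^2\le\mathbf E_{v,v'}\Big[1+|z-a|^2\Big(\frac{|\langle v|v'\rangle|^2}a+\frac1s\Big)\Big]^N\le\frac{e^{NR^2/s}}{1-NR^2/(Ma)}\le4.$$
By the Schwarz lemma, $\|\Sigma(y(z))-\Sigma(y)\|_1\le1/8$ on $\mathbb D(a,R/32)$. This has two consequences.

First, $\Psi(z)=\operatorname{Log}\big(\phi(y(z))/\phi(y)\big)$ is holomorphic on that disc and satisfies $|\Psi|\le1$. Second, $|f(x)-f(a)|\le2\varepsilon$ for admissible real $x$ in the disc, since otherwise $T$ would distinguish the two states.

The number
$$f(x)+b(y(x))-f(a)-b(y)-2\varepsilon\operatorname{Im}\Psi(x)$$
is an integer multiple of $4\pi\varepsilon$. Its absolute value is at most $(4+2\pi)\varepsilon$, so it is zero. The required function is $f(a)+b(y)+\varepsilon\big(\Psi(z)-\overline{\Psi(\bar z)}\big)/i$. ∎

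**Lemma 5.3 (Local approximation).** *There is a universal $c_0\le1/100$ such that the following holds with $r=c_0\eta_N$. For each $t\in[0,1]$ there is a real holomorphic $h_t$ on $\mathbb D(t,8r(t))$ with*
$$|h_t-h_t(t)|\le C\varepsilon\ \text{ on the disc},\qquad |f-h_t|\le C\varepsilon w\ \text{ on its intersection with }[0,1]. \tag{8}$$

*Proof.* Let $\kappa=2^{-16}$. In each of two cases we choose $a$ and $M$ so that $|a-t|\le R/64$ and $R\ge c\eta_N(t)$. It then suffices to prove (8) on $\mathbb D=\mathbb D(t,R/64)$.

*Case 1: $w(t)\ge1/16$.* Let $a$ be the point of $[\kappa/N,1-\kappa/N]$ nearest to $t$. Take $M=1$ and $y=(a,0,\dots,0)$. Then $|a-t|\le\kappa/N\le R/64$. Since $d\le32$ or $t\ge1/32$,
$$\eta_N(t)^2\le C\big(\min\{t,1-t\}/N+1/N^2\big)\le CR^2.$$
Lemma 5.2 approximates $f$ to within $\pi\varepsilon$. This suffices because $w\ge1/32$ on $\mathbb D\cap[0,1]$.

*Case 2: $w(t)<1/16$.* Put
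$$\nu=\min\{d/N,N^{-1/2}\},\quad a=\max\{t,\kappa\nu\},\quad M=\lfloor\min\{d,1/a\}/4\rfloor,\quad R^2=Ma/(2N).$$
Then $Ma\le1/4$ and
$$16R^2\ge\min\{da,1\}/N\ge\max\big\{\min\{dt,1\}/N,\ \kappa\nu^2\big\}.$$
This gives both required inequalities.

Consider vectors with $M-1$ coordinates equal to $a$, with $L=\lfloor d/2\rfloor$ free coordinates, and with zeros elsewhere. Regard $b$ as a function of the free coordinates. Let $\mathcal K$ be the convex set of real holomorphic $h$ on $\mathbb D$ with $|h-h(t)|\le4\varepsilon$. Whenever the other free coordinates $y'$ satisfy $|y'|\le1/4$, Lemma 5.2 shows that
$$x\mapsto f(x)+b(x,y')\ \text{ agrees on }\mathbb D\cap[0,1]\text{ with a member of }\mathcal K. \tag{9}$$

Let $\mu$ be a finitely supported signed measure on $\mathbb D\cap[0,1]$, and put $s_\mu=\sup_{h\in\mathcal K}\int h\,d\mu$. We claim that
$$\int f\,d\mu\le s_\mu+48\pi\varepsilon\int w\,d|\mu|. \tag{10}$$
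We may assume that $\mu$ has total mass zero, since otherwise $s_\mu=\infty$. By scaling, assume $\int w\,d|\mu|=1/16$. Then $|\mu|$ has mass at most $d/16\le L$.

Let $\mu_\pm$ be the positive and negative parts of $\mu$. Complete $\mu_\pm/L$ to probability measures $\pi_\pm$ by adding mass at zero. Then $\pi_+-\pi_-=\mu/L$, and both measures have mean at most $1/(16L)$.

Put $\chi(s)=\max\{1-4s,0\}$. For a vector $v$ of free coordinates, let $\tilde b(v)=\chi(|v|)b(v)$, understood as zero when $|v|\ge1/4$. Since $\chi$ is 4-Lipschitz, (9) gives, for every $y'$,
$$\int\tilde b(x,y')\,d\mu(x)\le\chi(|y'|)\Big(s_\mu-\int f\,d\mu\Big)+\frac{\pi\varepsilon}4.$$
Change the laws of the $L$ independent coordinates from $\pi_-$ to $\pi_+$, one at a time. Then
$$-2\pi\varepsilon\le\mathbf E_{\pi_+^{\otimes L}}\tilde b-\mathbf E_{\pi_-^{\otimes L}}\tilde b=\frac1L\sum_{j=1}^L\mathbf E_{y'\sim\pi_+^{\otimes(j-1)}\otimes\pi_-^{\otimes(L-j)}}\int\tilde b(x,y')\,d\mu(x).$$
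In every term, $\mathbf E\chi(|y'|)\ge1-4\mathbf E|y'|\ge3/4$. Hence $\int f\,d\mu-s_\mu\le3\pi\varepsilon$, which is (10).

By finite-dimensional separation, (10) implies that on each finite subset of $\mathbb D\cap[0,1]$ some $h\in\mathcal K$ satisfies $|f-h|\le49\pi\varepsilon w$. The members of $\mathcal K$ satisfying this inequality at $t$ form a compact set, by Montel's theorem. By the finite intersection property, one of them satisfies it everywhere. ∎

**Lemma 5.4 (Gluing).** *If functions satisfying (8) exist for all $t\in[0,1]$, then $\mathsf A(f,C\varepsilon)\le CN$.*

*Proof.* Set $t_0=0$, $r_j=r(t_j)$ and $t_{j+1}=t_j+r_j$. Let $J$ be the last index with $t_{J+1}\le1$. The function $r$ is $\frac1{200}$-Lipschitz, so consecutive $r_j$ differ by at most one percent and $1-t_J\le3r_J$.

*Local polynomials.* For $0\le j\le J$, let $p_j$ be the Taylor polynomial of $h_{t_j}$ at $t_j$ of degree $\lceil\log_2(8/w(t_{j+1}))\rceil$. For $|z-t_j|\le4r_j$,
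$$|h_{t_j}(z)-p_j(z)|\le C\varepsilon\,w(t_{j+1})\,|z-t_j|/r_j.$$
So $p_j$ varies by at most $C\varepsilon$ on this disc, and
$$|f-p_j|\le C\varepsilon w\quad\text{on }[t_j-r_j/2,\ t_j+3r_j]\cap[0,1]. \tag{11}$$
For $j\ge1$, this uses $w(t_{j+1})\le Cw(x)$ on the interval. For $j=0$, it uses $w(t_1)x/r_0\le3w(x)$.

Fix $1\le j\le J$. The difference $q_j=p_j-p_{j-1}$ has degree at most $K=\lceil\log_2(8/w(t_j))\rceil$. In the coordinate $v=2(z-t_j)/r_j$, it is bounded by $C\varepsilon w(t_j)$ on $[-1,1]$, by (11).

By Bernstein's growth inequality, this bound increases by a factor of at most $e^{K|\beta|}$ at $v=\cos(\alpha+i\beta)$. We always have $|\beta|\le|v|$, and $|\beta|\le2|\operatorname{Im}v|$ when $|\operatorname{Re}v|\le1/2$. Therefore
$$|q_j(z)|\le C\varepsilon w(t_j)\exp\big(K(4(\operatorname{Re}v)^2+2|\operatorname{Im}v|)\big). \tag{12}$$

*Step functions.* With $v_0=-2t_j/r_j$, define entire functions
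$$H_j(z)=\frac{\int_{v_0}^ve^{-10Ks^2}ds}{\int_{v_0}^\infty e^{-10Ks^2}ds},\qquad g=p_0+\sum_{j=1}^JH_jq_j.$$
Fix $x\in[0,1]$, and let $l\le J$ be the largest index with $t_l\le x$. Then
$$g-p_l=\sum_{j=1}^J(H_j-\mathbf 1_{j\le l})\,q_j. \tag{13}$$
Let $u=u_j=2(x-t_j)/r_j$ and write $v=u+\lambda$. For real $s$ we have $\operatorname{Re}(s+\lambda)^2\ge0.9s^2-11|\lambda|^2$. Integrating along horizontal rays, and using $v_0\le u$, gives
$$|H_j(z)-\mathbf 1_{j\le l}|\le C\exp(-9Ku^2+110K|\lambda|^2). \tag{14}$$
By Fact 3.2(b), $|u_j|\ge|\int_x^{t_j}dt/r(t)|\ge(|j-l|-1)/2$. Hence $\sum_je^{-u_j^2}\le C$.

*The real bound.* Take $z=x$. If $j\le l$, then by (12) and (14) the $j$-th term of (13) is at most $C\varepsilon w(x)e^{-u_j^2}$.

If $j>l$, we have the sharper bound $H_j(x)\le C(x/t_j)e^{-9Ku^2}$. For $x\ge t_j/2$ it follows from (14). For $x<t_j/2$ it follows from $H_j(x)\le C\sqrt K(u-v_0)e^{-10Ku^2}$ and $u-v_0\le2|u|x/t_j$. Since $w(t_j)x/t_j\le w(x)$, the $j$-th term obeys the same bound as before. Summing and using (11) gives $|f-g|\le C\varepsilon w$.

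*The complex bound.* Let $|z-x|\le r(x)/100$. Then $|\lambda|\le(1+|u|)/50$. By (12) and (14), the $j$-th term of (13) is at most
$$C\varepsilon w(t_j)\,e^{K(-4u^2+130|\lambda|^2+2|\lambda|)}\le C\varepsilon w(t_j)\,e^{K/2}e^{-u^2}\le C\varepsilon e^{-u^2}.$$
Since $|z-t_l|\le4r_l$, we obtain $|g(z)-g(x)|\le C\varepsilon$.

For $n\ge(100/c_0)^2N$ we have $\eta_n\le r/100$. A sufficiently long Taylor polynomial of $g$ therefore satisfies (1) with $C\varepsilon$ in place of $\varepsilon$. ∎

Lemmas 5.3 and 5.4 prove Theorem 5.1.

### 5.2 Estimation of $\operatorname{tr}f(\rho)$

**Theorem 5.5.** *For $d\ge3$, $\min_\ell\mathsf A(f-\ell x,\varepsilon)\preceq\mathsf S(f,\varepsilon)$.*

*Proof.* Let $N=\mathsf S(f,\varepsilon)$. If two probability vectors satisfy $\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\le1/(10N)$, their $N$-fold products have total variation distance below $1/3$. Hence
$$\Big|\sum_if(p_i)-\sum_if(q_i)\Big|\le2\varepsilon. \tag{15}$$
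Put $\tau=1/(100\sqrt N)$ and $\psi(s)=f(1/4)-f(1/4-s)$. Subtract a multiple of $x$ from $f$ so that $\psi(\tau)=0$.

Suppose $0\le x\le y\le3/4$, $y-x\le2\tau$ and $\sqrt y-\sqrt x\le10\tau$. Apply (15) to $(x,\frac14,\frac34-x)$ and $(y,\frac14-y+x,\frac34-x)$, padded with zeros. This gives
$$|f(y)-f(x)-\psi(y-x)|\le2\varepsilon. \tag{16}$$
In particular, $|\psi(s+s')-\psi(s)-\psi(s')|\le2\varepsilon$ for $s,s'\ge0$ with $s+s'\le2\tau$.

Let $B=\sup_{[0,\tau]}|\psi|$, which is finite. Since $\psi(\tau)=0$, we have $|\psi|\le B+2\varepsilon$ on $[0,2\tau]$. Taking $s=s'$ gives $2B\le B+4\varepsilon$, so $B\le4\varepsilon$.

Write $x=\sin^2\vartheta$ and $y=\sin^2\vartheta'$ with angles in $[0,\pi/2]$, and suppose $|\vartheta-\vartheta'|\le\tau$. If $x,y\le3/4$, then (16) gives $|f(x)-f(y)|\le6\varepsilon$. Otherwise, apply this bound to $1-x$ and $1-y$, and apply (15) to $(x,1-x)$ and $(y,1-y)$. This gives $8\varepsilon$. For arbitrary angles, therefore,
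$$|f(x)-f(y)|\le8\varepsilon\big(1+|\vartheta-\vartheta'|/\tau\big).$$

Given samples of $s\oplus\sigma$, estimate $s$ by the frequency $\hat s$ of $|0\rangle$ in $N$ samples. The expected squared Hellinger error is at most $1/N$, so the expected squared error in angle is $O(1/N)$. Thus $|f(\hat s)-f(s)|\le C\varepsilon$ with probability $0.9$.

A median of constantly many runs estimates $\operatorname{tr}f(s\oplus\sigma)$ to error $\varepsilon$ with probability $0.9$. Subtracting $f(\hat s)$ gives an estimator of $\operatorname{tr}f(\sigma)$, to which Theorem 5.1 applies. ∎

Theorems 4.1, 5.1 and 5.5 prove Theorem 1.2.

### 5.3 Estimation of a family

**Lemma 5.6.** *Let $\mathcal G$ be a family of real polynomials with $\|g\|_n\le B$. If $\mathsf S_{\rm cl}(\mathcal G,\varepsilon)\le n$, then $W(\mathcal G)\le C(\varepsilon+B)\sqrt n$.*

*Proof.* Fix a probability vector $x$. Draw $y\sim\operatorname{Dirichlet}(nx)$, keeping zero coordinates at zero. Draw $n$ samples from $y$, with counts $k_i$, and let $(T_g)$ be the resulting estimates.

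The posterior of $y$ is $\operatorname{Dirichlet}(nx+k)$. We may therefore realize
$$y=(\Gamma+\Xi)/S,\qquad S=\sum_i(\Gamma_i+\Xi_i).$$
Here the $\Xi_i\sim\operatorname{Gamma}(k_i)$ are conditionally independent given the data. The $\Gamma_i\sim\operatorname{Gamma}(nx_i)$ are independent of each other and of $(k,\Xi,T)$. The total $S\sim\operatorname{Gamma}(2n)$ is independent of $y$.

Since $\operatorname{Var}y_i=x_i(1-x_i)/(n+1)$, Fact 3.2(c) and (d) give
$$\mathbf E\sup_g\Big|\sum_i\big(g(y_i)-g(x_i)\big)-\langle h_g,y\rangle\Big|\le CB.$$
Next, $\mathbf E|y_i-x_i|\le2x_i(1-x_i)$. Fact 3.2 and Cauchy–Schwarz then give $\mathbf E|y|_x\le CB\sqrt n$. Hence
$$\mathbf E\big|y-(\Gamma+\Xi)/(2n)\big|_x=\mathbf E|1-S/(2n)|\cdot\mathbf E|y|_x\le CB.$$

Put $T'_g=T_g-\sum_ig(x_i)-\langle h_g,\Xi\rangle/(2n)$. This family is independent of $\Gamma$. By the accuracy of $T$ and Markov's inequality, with probability at least $1/2$,
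$$\sup_g\big|\langle h_g,\Gamma\rangle/(2n)-T'_g\big|\le\varepsilon+CB.$$
Let $\Gamma'$ be an independent copy of $\Gamma$. Conditioning on $T'$ and using Jensen's inequality, we find that $|\Gamma-\Gamma'|_x\le Cn(\varepsilon+B)$ with probability at least $1/4$.

The vector $\Gamma-\Gamma'$ has the law of $(\gamma_i\sqrt{2\Gamma_i})_i$, since both have independent coordinates with characteristic functions $(1+t^2)^{-nx_i}$. Lemma 4.2, with $Y=\Gamma$ and $N=n$, now shows that
$$\big|(\gamma_i\sqrt{x_i})_i\big|_x\le s:=C(\varepsilon+B)\sqrt n$$
with probability at least $1/8$.

Each Gaussian linear form in this supremum therefore has standard deviation at most $Cs$. The supremum is thus a $Cs$-Lipschitz function of $\gamma$, and its variance is at most $Cs^2$ by the Gaussian Poincaré inequality. By Chebyshev's inequality, its mean is at most $Cs$. ∎

Let $\mathsf A^*(\mathcal F,\varepsilon)$ be the least $n$ for which there are numbers $\ell_f$ and real polynomials $g_f$, $f\in\mathcal F$, with
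$$|f-\ell_fx-g_f|\le\varepsilon w,\qquad \|g_f\|_n\le\varepsilon,\qquad W(\{g_f\}_{f\in\mathcal F})\le\varepsilon\sqrt n.$$

**Theorem 5.7 (Theorem 1.1 in explicit form).** *For $d\ge3$,*
$$\mathsf S(\mathcal F,\varepsilon)\asymp\mathsf A^*(\mathcal F,\varepsilon)\asymp\sup_{f\in\mathcal F}\mathsf S(f,\varepsilon)+\mathsf S_{\rm cl}(\mathcal F,\varepsilon).$$

*Proof.* Call the last expression $N_0$. Clearly $N_0\le2\mathsf S(\mathcal F,\varepsilon)$. Theorem 4.3 gives $\mathsf S\preceq\mathsf A^*$, since replacing $f$ by $\ell_fx+g_f$ changes the functional by at most $2\varepsilon$.

It remains to show $\mathsf A^*\preceq N_0$, and we may assume $N_0<\infty$. Take $n=\lceil CN_0\rceil$. Theorem 5.5 provides $\ell_f$ and $g_f$ satisfying the first two conditions with $C\varepsilon$ in place of $\varepsilon$. The classical estimator for $\mathcal F$ then estimates the family $\{g_f\}$ to error $C\varepsilon$. Lemma 5.6 gives the third condition. ∎

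## 6 Applications

### 6.1 Entanglement spectroscopy

Entanglement spectroscopy extracts many spectral functionals of one reduced state. Applying median amplification to the classical term of Theorem 1.1 gives the following.

**Corollary 6.1.** *For $d\ge3$ and any family $\mathcal F$ of $M\ge2$ functions,*
$$\mathsf S(\mathcal F,\varepsilon)\preceq\max_{f\in\mathcal F}\mathsf S(f,\varepsilon)+\log M\cdot\max_{f\in\mathcal F}\mathsf S_{\rm cl}(f,\varepsilon).$$

The logarithm multiplies only the classical cost. If the hardest quantum problem in the family is $L$ times more expensive than the hardest classical one, then $e^{L}$ functionals cost no more than the hardest one, up to constants.

The classical term can also dominate. Fix a large $d$ and a probability vector $x$ with distinct entries in $[1/(2d),2/d]$. For each $s\in\{\pm1\}^d$, choose a polynomial $f_s$ with $f_s'(x_i)=s_i$ and $|f_s'|\le2$ on $[0,1]$.

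For large $n$ we have $\|f_s\|_n\le4/\sqrt n$. So each member costs $O(1/\varepsilon^2)$ samples once $\varepsilon$ is small enough. But the width is at least $\sum_i\sqrt{x_i}\,\mathbf E|\gamma_i|-1\ge c\sqrt d$. By Lemma 5.6, the whole family costs $\Omega(d/\varepsilon^2)$ for small $\varepsilon$.

### 6.2 Quantum virtual cooling

If $\rho$ is thermal at temperature $T$, the expectation of $\mathcal O$ at temperature $T/\alpha$ is $\operatorname{tr}(\mathcal O\rho^\alpha)/\operatorname{tr}(\rho^\alpha)$. Corollary 1.3 gives the cost of additive estimates of the numerator.

*Proof of Corollary 1.3, Part 1.* Let $n\ge k$, and put $g_i=z^i(z-1)$ for $0\le i<k$. With $s=1-x$,
$$\eta(x)\le\sqrt{s/n}+1/n\le s/2+3/(2n).$$
So $|g_i'(z)|\le C(1+is)e^{-is/2}$ for $|z-x|\le\eta(x)$. This gives $\|g_i\|_n\le C/\sqrt{(i+1)n}$.

Since $z^j=1+\sum_{i<j}g_i$, on the event in Theorem 3.1 we have
$$\max_{j\le k}|\hat\mu_j-\operatorname{tr}(\mathcal O\rho^j)|\le\sum_{i<k}\big(|Z(g_i)|+\|g_i\|_n\big).$$
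The right side has mean $O(\sqrt{k/n})$, which proves the upper bound. The lower bound $\Omega(k/\varepsilon^2)$ is [CWYZ25, Theorem 1.2]. ∎

*Proof of Corollary 1.3, Part 2.* We evaluate $\sup_d\mathsf A(x^\alpha,\varepsilon)$, allowing constants to depend on $\alpha$. By Bernstein's theorem [Ber38], the best degree-$K$ approximation $P_K$ of $y^{\alpha-1}$ on $[0,1]$ has error $\Theta(K^{-2(\alpha-1)})$.

For the upper bound we verify (8). Let $N\ge2$, $h=N^{-1/2}$, $K=\lceil(\ln N)/10\rceil$ and $\varepsilon=(h/K^2)^{\alpha-1}$.

- If $t\ge16r(t)$, take $h_t=z^\alpha$. It varies by $O(h)=O(\varepsilon)$ on the disc.
- Otherwise the disc lies in $|z|\le h$. Take $h_t=h^{\alpha-1}zP_K(z/h)$. Its error on $[0,h]$ is $O(\varepsilon x)$. By Bernstein's growth inequality, its size on the disc is $O(h^\alpha6^K)=O(\varepsilon)$.

Lemma 5.4 gives $\mathsf A(x^\alpha,C\varepsilon)\le CN$ in every dimension.

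Conversely, suppose (1) holds with the same $n$ in all dimensions. For $d\ge n$, truncate the Taylor series of $g$ at zero to degree $K=\lceil\log_2(2n)\rceil$. Cauchy's estimates show that the resulting polynomial $p$ satisfies $|x^\alpha-p(x)|\le2\varepsilon(x+1/d)$ on $[0,1/(2\sqrt n)]$.

Let $d\to\infty$ along a subsequence on which $p$ converges. The limit vanishes at zero, and $p(x)/x$ approximates $x^{\alpha-1}$ to error $2\varepsilon$. Bernstein's theorem gives $\varepsilon\ge c(\sqrt nK^2)^{-(\alpha-1)}$. Solving both bounds for the number of samples and applying Theorem 1.2 completes the proof. ∎

## 7 Discussion

We have characterized the sample complexity of every family of trace functionals, and of every single functional weighted by a worst-case observable. Several cases remain open.

1. **Families with an observable.** Theorem 1.1 concerns $\mathcal O=I$. For general $\mathcal O$, repeating our measurement handles $M$ functions at $O(\log M)$ times the largest single cost. An exact answer by our method would require a Gaussian comparison for $Z(g)$ when $\mathcal O$ and $\rho$ do not commute.
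2. **A fixed observable.** The lower bound in Theorem 1.2 uses $I-|0\rangle\langle0|$. Observables of low rank may admit a weaker approximation condition.
3. **Time efficiency.** We have not bounded the cost of measuring the $\hat a_k$, or of finding a near-optimal polynomial in (1).
4. **Other access models.** Is the price of simultaneous estimation still classical with incoherent measurements, or with purified query access?
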